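\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Oc}{\mathcal O}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{A Finite-Sample Bernstein--von Mises Theorem\\
for Canonical Linear System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

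\begin{document}
\maketitle

\begin{abstract}
Bryutkin, Levine, Urteaga and Marzouk gave a Bernstein--von Mises theorem for linear time-invariant systems in canonical form. It has no rate, and it concerns single-input single-output systems of known order and known noise whose Fisher information grows linearly in the trajectory length $T$. We prove a finite-sample theorem that allows several inputs and outputs, unknown noise, an unknown state dimension below a given bound, and poles inside, on or outside the unit circle. The exact posterior lies within total variation distance $O_{\PP}(T^{-1/2})$ of its Laplace approximation. When the noise is unknown, no Gaussian achieves a better order. The only condition on the true poles is that each explosive pole has a single eigenvector, which is automatic with one output. This condition is sharp: when it fails, the posterior for a system of generic structure and unknown noise is inconsistent.
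\end{abstract}

\section{Introduction}

Linear time-invariant (LTI) systems are the basic models of control engineering and time series analysis. We study the discrete-time state-space model
\begin{equation}\label{eq:lti}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+z_t,\qquad t=1,\dots,T,
\end{equation}
with hidden state $x_t\in\R^{d_x}$, deterministic input $u_t\in\R^{d_u}$ and output $y_t\in\R^{d_y}$, where $d_x,d_u,d_y\ge1$. The variables $x_1\sim\Nc(0,P_1)$, $w_t\sim\Nc(0,\Sigma)$ and $z_t\sim\Nc(0,\Gamma)$ are independent, and $\Gamma\succ0$. The task is to infer the system from one input-output trajectory and to quantify the remaining uncertainty.

A Bayesian treatment must deal with the freedom to change the state basis. Bryutkin, Levine, Urteaga and Marzouk \cite{BLUM} remove this freedom by working in a canonical form, and obtain a Bernstein--von Mises (BvM) theorem: the posterior approaches a Gaussian in total variation as $T\to\infty$. Their theorem is for single-input single-output (SISO) systems with known state dimension and known covariances. It also requires the Fisher information divided by $T$ to converge, which generally fails when a pole lies on or outside the unit circle. They list multi-input multi-output (MIMO) systems, inference of the state dimension, and non-asymptotic posterior bounds as open directions. We address all three in one theorem, which also dispenses with stability.

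Posterior normality for dependent data has a long history. Sims and Uhlig \cite{SU} observed that it survives a unit root in an autoregression. Heyde and Johnstone \cite{HJ}, Phillips and Ploberger \cite{PhP} and Kim \cite{Kim} give general asymptotic criteria that permit nonstationarity. These criteria give no rate, and they assume control of the likelihood near its maximum and away from it. General finite-sample bounds \cite{PS,Kat} also take such control as a hypothesis. Establishing it for a partially observed, possibly unstable system is the main work here.

A separate literature treats point estimates. It includes asymptotic theory for estimation and structure selection \cite{HD,LL,Pos}, finite-sample bounds for unstable systems with observed state \cite{FTM,SR}, and bounds for partially observed systems that are non-explosive \cite{TP,SZP} or stabilized by feedback \cite{AJA}. Recent PAC-Bayesian bounds \cite{PAL} control the errors of posterior draws for stationary systems. These results do not describe the shape of the posterior. We know of no earlier total variation rate for the posterior of a partially observed LTI system, and of no BvM theorem for such a system with explosive poles.

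\subsection{Contributions and outline}

\begin{itemize}
\item \textbf{\textsf{A finite-sample BvM theorem:}} Theorem~\ref{thm:main} bounds the distance between the exact posterior and its Laplace approximation. It covers MIMO systems with unknown noise and structure, non-compact parameter spaces, and any mixture of stable, unit-modulus and regular explosive poles.
\item \textbf{\textsf{The optimal rate:}} The bound has order $T^{-1/2}$ with no logarithmic loss in $T$. Proposition~\ref{prop:lower} gives a matching lower bound against all Gaussians. Corollary~\ref{cor:stable} recovers the conclusion of \cite{BLUM} and adds a rate.
\item \textbf{\textsf{A sharp spectral condition:}} Proposition~\ref{prop:failure} shows that the posterior is inconsistent for a system of generic structure whose explosive poles are not regular.
\end{itemize}

Sections~\ref{sec:standard}--\ref{sec:prior} describe the models and priors. Section~\ref{sec:bvm} states the results, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the appendices.

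\section{Bayesian inference of LTI systems: innovations perspective}\label{sec:standard}

\paragraph{Notation and conventions.}
Signals are indexed by $t=1,\dots,T$ and vanish for $t\le0$. The lag operator is $q$. We identify a matrix power series in $q$ with its block lower triangular Toeplitz operator on signals, and $\top$ denotes the transpose of that operator. A constant matrix acts at each time separately. We write $|\cdot|$ for Euclidean or Frobenius norms in fixed dimension, and $\|\cdot\|$ for the $\ell^2$ norm of a signal or the induced operator norm.

The constants $c>0$ and $\varrho\in(0,1)$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may change from line to line. They may depend on the true system, the model, the prior and the input bounds. They never depend on $T$ or on the confidence level $\delta$. A matrix is \emph{stable} if its spectral radius is below one, and an eigenvalue $\lambda$ is \emph{explosive} if $|\lambda|>1$.

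\medskip
Suppose that $(A,C)$ is detectable, and that either $\Sigma\succ0$ or $A$ has no eigenvalue of modulus one. Then the Riccati equation
\[
P=APA^\top+\Sigma-KRK^\top,\qquad R=CPC^\top+\Gamma,\qquad K=APC^\top R^{-1}
\]
has a unique \emph{stabilizing} solution $P\succeq0$, meaning that $A-KC$ is stable \cite[App.~E]{KSH}. If $P_1=P$, the output of \eqref{eq:lti} has the same law as that of the innovations system
\begin{equation}\label{eq:innov}
x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+Du_t+e_t,\qquad x_1=0,
\end{equation}
with independent $e_t\sim\Nc(0,R)$. For general $P_1$, the covariance of $y$ changes by $\Oc_T(P_1-P)\Oc_T^\top$, where $\Oc_n$ stacks $C,CA,\dots,CA^{n-1}$.

\begin{definition}[Minimality and regularity]
The system \eqref{eq:innov} is \emph{minimal} if $(A,C)$ is observable and $(A,[B\ K])$ is controllable. The matrix $A$ is \emph{regular} if every explosive eigenvalue has geometric multiplicity one.
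\end{definition}

Regularity is the condition used for observed states in \cite{FTM,SR}. It allows arbitrary Jordan structure on and inside the unit circle. When $d_y=1$ it follows from observability.

\section{Bayesian inference with canonical LTI parameterizations}\label{sec:canonical}

\subsection{Echelon forms}

Order the pairs $(k,j)$, with $k\ge0$ and $1\le j\le d_y$, lexicographically. Let $\mathbf 1_j$ be the $j$th unit row vector.

\begin{definition}[Echelon form]
A \emph{shape} is a vector $\alpha\in\mathbb N_0^{d_y}$. Put $\mathcal J_i(\alpha)=\{(k,j):k<\alpha_j,\ (k,j)<(\alpha_i,i)\}$. Polynomial matrices $(F,G,M)$ have shape $\alpha$ if their rows are
\[
F_i=\mathbf 1_i+\sum_{(k,j)\in\mathcal J_i(\alpha)}a_{ijk}\,q^{\alpha_i-k}\mathbf 1_j,\qquad
G_i=\sum_{r=0}^{\alpha_i}g_{ir}q^r,\qquad
M_i=F_i+\sum_{r=1}^{\alpha_i}n_{ir}q^r .
\]
The vector $\beta$ collects the scalars $a_{ijk}$ and the rows $g_{ir}$ and $n_{ir}$. The shape is \emph{generic} if $\alpha_1\ge\dots\ge\alpha_{d_y}\ge\alpha_1-1$.
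\end{definition}

The matrix $F(0)=M(0)$ is unit lower triangular. There is one generic shape for each state dimension $\sum_i\alpha_i$, and for it $\mathcal J_i(\alpha)=\{(k,j):k<\alpha_j\}$ for every $i$.

We use the following classical facts \cite[Ch.~2]{HD}. Let \eqref{eq:innov} be minimal, and let $C_i$ be the rows of $C$. The \emph{Kronecker index} $\alpha_i^0$ is the least $k$ such that $C_iA^k$ lies in the span of the rows $C_jA^l$ with $(l,j)<(k,i)$. This dependence persists for all larger $k$, and the rows $C_jA^k$ with $k<\alpha_j^0$ form a basis. There is a unique triple of shape $\alpha^0$ for which the input-output relation of \eqref{eq:innov} reads $Fy=Gu+Me$. It satisfies
\[
\det F=\det(I-qA),\qquad \det M=\det(I-q(A-KC)),
\]
and row $i$ of $F\Oc_T$ vanishes at times $t>\alpha_i^0$. Almost every system has a generic shape, and every single-output system does.

\subsection{Two statistical models}

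Let $\Ac$ be a finite set of shapes, and let $L$ be their largest entry. Let $\iota$ embed $\R^{Ld_y}$ as the signals supported on $t\le L$. In both models the law of $y$ under the parameter $\theta$ has the form
\begin{equation}\label{eq:model}
Fy-Gu\sim\Nc(0,\Omega_\theta),\qquad \Omega_\theta=MRM^\top+\iota E_\theta\iota^\top .
\end{equation}
The symmetric matrix $E_\theta$ accounts for the initial state. We write $\ell(\theta)$ for the exact log-likelihood.

\paragraph{Model I: unknown structure and noise.}
The parameter consists of a shape $\alpha\in\Ac$, coefficients $\beta$ such that $\det M$ has no zero in the closed unit disk, and a covariance $R\succ0$. The matrix $E_\theta=E_\alpha\succeq0$ is fixed for each shape. The poles are unrestricted.

\paragraph{Model II: the setting of \cite{BLUM}.}
Here $d_u=d_y=1$, and $d_x,\Sigma,\Gamma,P_1$ are known. The parameter $\theta\in\R^{2d_x+1}$ lists the free entries of \eqref{eq:lti} in controller form, or in its transpose, the observer form. We require each point of the parameter space to satisfy one of two conditions:
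\begin{itemize}
\item[(a)] $A$ is stable;
\item[(b)] a stabilizing Riccati solution exists and $\det(\Oc_{d_x}P_1\Oc_{d_x}^\top)\ge c$.
\end{itemize}
Case (a) is the stable parameter space used in \cite{BLUM}. In observer form with $\Sigma,P_1\succ0$, case (b) holds on all of $\R^{2d_x+1}$. By the Cayley--Hamilton theorem, \eqref{eq:model} holds with $\Ac=\{d_x\}$ and
\[
F=\det(I-qA),\qquad G=F\cdot\bigl(D+qC(I-qA)^{-1}B\bigr),\qquad M=\det(I-q(A-KC)).
\]

\begin{assumption}[Data-generating system]\label{ass:data}
There is a minimal system \eqref{eq:innov} with $A-KC$ stable, with Kronecker indices $\alpha^0\in\Ac$, and with an interior parameter value $\theta^0$. Under the true law $\PP$,
\[
F^0y-G^0u\sim\Nc(0,\Omega^0),\qquad \Omega^0=M^0R^0M^{0\top}+\iota E^0\iota^\top\succeq cI,
\]
for some fixed symmetric matrix $E^0$.
\end{assumption}

We do not require $E^0=E_{\theta^0}$, so the initial covariance may be misspecified. For data from \eqref{eq:lti}, the bound $\Omega^0\succeq cI$ holds whenever $A$ is stable or $P_1\succ0$; see the proof of Lemma~\ref{lem:models}. From now on $A,B,C,D,K$ and $d_x$ refer to the true system unless stated otherwise.

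\section{Prior specification}\label{sec:prior}

The prior has a density $\pi$ with respect to counting measure on $\Ac$ and Lebesgue measure within each shape. Priors over echelon structures are used in practice, for example in \cite{CEK}. Put $\nu(\theta)=2+|\beta|+|R^{-1}|$.

\begin{assumption}[Prior density]\label{ass:prior}
The density $\pi$ is positive and Lipschitz near $\theta^0$, and $\pi(\theta)\lesssim e^{-c\nu(\theta)}$ everywhere.
\end{assumption}

In Model I this allows truncated Gaussian priors on $\beta$ with inverse-Wishart priors on $R$. In Model II it allows a uniform law on stable characteristic polynomials with Gaussian laws on the other coefficients, as used in \cite{BLUM}. The prior need not avoid pole-zero cancellations or the boundary of the invertibility region.

A shape is \emph{redundant} if $\alpha\ge\alpha^0$ componentwise and $\alpha\ne\alpha^0$. It is \emph{deficient} if $\alpha_i<\alpha_i^0$ for some $i$.

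\begin{assumption}[Candidate shapes]\label{ass:shapes}
If $A$ has an explosive eigenvalue, then every deficient shape in $\Ac$ is generic.
\end{assumption}

This holds automatically if there is no explosive pole, if $d_y=1$, if the shape is known, or if $\Ac$ consists of the generic shapes of the candidate state dimensions. It excludes deficient shapes that cancel the explosive modes with fewer finely tuned coefficients than the true shape needs.

\section{Posterior guarantees: a finite-sample Bernstein--von Mises theorem}\label{sec:bvm}

\begin{assumption}[Persistence of excitation]\label{ass:input}
We have $\sum_{t\le T}|u_t|^2\lesssim T$ for all $T$. The stacked vectors $U_t=(u_t,\dots,u_{t-L-d_x})$ satisfy $\sum_{t=L+d_x+1}^TU_tU_t^\top\succeq cTI$ for all large $T$.
\end{assumption}

\begin{remark}[Order of excitation]
In Model II this is excitation of order $2d_x+1$. The order $d_x$ stated in \cite{BLUM} does not by itself make the limiting information nonsingular. For a stable system with $\Sigma=0$, a sum of $d_x$ sinusoids excites to order $2d_x$, but the steady-state output depends on only $2d_x$ real functions of the $2d_x+1$ parameters.
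\end{remark}

Let $\Pi_T$ be the posterior and $\hat\alpha$ its most probable shape. Let $\hat\theta$ maximize the posterior density within that shape, and put $\hat J=-\nabla^2\ell(\hat\theta)$. The \emph{Laplace approximation} $\hat\Pi_T$ is the law $\Nc(\hat\theta,\hat J^{-1})$ on the shape $\hat\alpha$. If it is undefined, we set its distance from $\Pi_T$ to one.

\begin{theorem}[Finite-sample BvM theorem for LTI systems]\label{thm:main}
Consider Model I or II under Assumptions \ref{ass:data}--\ref{ass:input}, and let $A$ be regular. There are constants $c_1,T_0$ such that, for all $T\ge T_0$ and $\delta\in(0,\frac12)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\Pi_T-\hat\Pi_T\|_{\TV}\le c_1\frac{\log^{3/2}(1/\delta)}{\sqrt T}+\frac{(\delta^{-1}\log T)^{c_1}}{T^{(d_u+d_y)/2}} .
\end{equation}
In particular the distance is $O_\PP(T^{-1/2})$. If $\Ac$ has no redundant shape, the second term can be omitted, and the expected distance is $O(T^{-1/2})$.

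Moreover, $\hat\alpha=\alpha^0$ and $\hat J\succeq cTI$ with probability tending to one, and $\hat J^{1/2}(\hat\theta-\theta^0)=O_\PP(1)$.
\end{theorem}

For unstable systems, the eigenvalues of $\hat J$ grow at different polynomial or exponential rates, so a Taylor bound in the Euclidean norm does not suffice. We use instead the exact identity
\begin{equation}\label{eq:plr}
M^{-1}(Fy-Gu)=e+M^{-1}f_\theta,\qquad f_\theta=Fy-Gu-Me,
\end{equation}
familiar from pseudo-linear regression \cite{Ljung}. The growing signals enter $f_\theta$ linearly in $\theta$. Perturbing the filter $M^{-1}$ therefore causes only a small \emph{relative} error, however large those signals are. For stable systems, the observed information can be replaced by the Fisher information.

\begin{corollary}[Stable systems]\label{cor:stable}
In Theorem~\ref{thm:main}, suppose that $A$ is stable and $E^0=E_{\theta^0}$. Let $I_T$ be the Fisher information at $\theta^0$. Then
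\[
\|\Pi_T-\Nc(\hat\theta,I_T^{-1})\|_{\TV}=O_\PP(T^{-1/2}).
\]
If $I_T/T\to\mathcal I$, then $\mathcal I\succ0$, and the posterior law of $\sqrt T(\theta-\hat\theta)$ converges in total variation, in probability, to $\Nc(0,\mathcal I^{-1})$.
\end{corollary}

Neither the rate nor the spectral condition can be improved.

\begin{proposition}[Optimality of the rate]\label{prop:lower}
Consider Model I under the hypotheses of Theorem~\ref{thm:main}, with $\pi$ continuously differentiable near $\theta^0$. With probability tending to one, every Gaussian law on any one shape is at total variation distance at least $c/\sqrt T$ from $\Pi_T$.
\end{proposition}

\begin{proposition}[Failure for irregular systems]\label{prop:failure}
Consider Model I under Assumptions \ref{ass:data}, \ref{ass:prior} and \ref{ass:input}, with $\alpha^0$ generic. If $A$ is not regular, there is $\varepsilon_1>0$ such that
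\[
\Pi_T(\alpha=\alpha^0,\ |\theta-\theta^0|\le\varepsilon_1)\to0\quad\text{in probability.}
\]
\end{proposition}

The mechanism behind this failure was found by Phillips and Magdalinos \cite{PM} for least squares in vector autoregressions.

\section{Conclusions and future work}\label{sec:conclusion}

\paragraph{Summary of contributions.}
In canonical coordinates, the posterior of an LTI system is Gaussian up to an error of order $T^{-1/2}$. This needs neither stability nor knowledge of the noise or the state dimension. In Model I with a generic true shape, regularity is necessary and sufficient for posterior consistency.

\paragraph{Limitations.}
The constants are not explicit and are not uniform over systems. The noise is Gaussian, the input is deterministic, and the set of shapes is finite. Our prior conditions are stronger than the local continuity and positivity assumed in \cite{BLUM}. For unit roots, posterior normality does not imply nominal frequentist coverage \cite{SU}, and we make no such claim.

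\paragraph{Extensions and future work.}
Natural next steps are to let the dimensions grow with $T$, to allow feedback, and to treat zeros of $\det M^0$ on the unit circle.

\appendix

\section{Likelihood decomposition}

The operators $F$ and $M$ have determinant one. Up to a constant, therefore,
\[
\ell(\theta)=-\tfrac12\log\det\Omega_\theta-\tfrac12(Fy-Gu)^\top\Omega_\theta^{-1}(Fy-Gu).
\]
Let $\ell_\circ$ be the same expression with $E_\theta=0$.

\begin{lemma}[Properties of the models]\label{lem:models}
In both models:
\begin{itemize}
\item[(i)] $\det\Omega_\theta\ge(T\nu)^{-O(1)}(\det R)^T$ for all $\theta$;
\item[(ii)] $(\beta,R,E_\theta)$ is analytic near $\theta^0$, and $\Omega_{\theta^0}\succeq cI$;
\item[(iii)] within a shape, $F$ is affine in $\theta$, and $\theta$ is a polynomial function of $(\beta,R)$.
\end{itemize}
\end{lemma}

\begin{proof}
Model I is immediate from $\Omega_\theta\succeq MRM^\top$. Consider Model II, with system matrices evaluated at $\theta$. The parameter consists of $G(0)$ and the coefficients of $F$ and $G-G(0)F$, which gives (iii). Analyticity follows from the implicit function theorem, because the linearized Riccati equation is a Lyapunov equation for the stable matrix $A-KC$.

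Put $v=Fy-Gu$. For $t>d_x$, the variable $v_t$ is a combination of a bounded number of noise terms with coefficients polynomial in $\theta$. Its variance is at least $R$, so $R\le\nu^{O(1)}$.

In case (a), let $Y(P_1)\succeq\Gamma I$ be the covariance of $y$. Then
\[
Y(P)=Y(0)+\Oc_TP\Oc_T^\top=R\,F^{-1}MM^\top F^{-\top}
\]
has determinant $R^T$. Its norm is at most $RT^{O(1)}$, since $F$ and $M$ are products of factors $1-\mu q$ with $|\mu|<1$, and $\|(1-\mu q)^{-1}\|\le T$. The perturbation has rank at most $d_x$, so
\[
R^T\le(1+RT^{O(1)}/\Gamma)^{d_x}\det Y(0)\le(T\nu)^{O(1)}\det\Omega_\theta .
\]
In case (b), the vector $(v_t)_{t>d_x}$ does not involve $x_1$, and its covariance has determinant at least $R^{T-d_x}$. Given all process and measurement noise, the covariance of $(v_t)_{t\le d_x}$ has determinant at least $c$. The Schur complement formula gives (i).

The remaining bound holds for MIMO systems too. If $A$ is stable, then $\Omega\succeq F\Gamma F^\top\succeq cI$. If $P_1\succ0$ and the system is minimal, let $\iota_0$ embed the $d_x$ coordinates $(i,t)$ with $t\le\alpha_i^0$. Then $F\Oc_T$ has the same range as $\iota_0$, so $\Omega\succeq c\iota_0\iota_0^\top$. On the orthogonal complement, the form $\Omega$ agrees with $MRM^\top\succeq cI$. As $\|\Omega\|\lesssim1$, these two bounds give $\Omega\succeq cI$.
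\end{proof}

\paragraph{Removing the initial transient.}
Define $e=(M^0)^{-1}(F^0y-G^0u)$, and let $x$ be the state of \eqref{eq:innov} driven by $(u,e)$. Then $y$ is its output. Let $\QQ$ be the law under which the $e_t$ are independent $\Nc(0,R^0)$. Its log-density is $\ell_\circ(\theta^0)$.

Under $\PP$, the covariance of $(R^0)^{-1/2}e$ differs from the identity by a matrix of bounded rank, and its eigenvalues lie in $[c,1/c]$. Hence $d\PP/d\QQ$ is bounded in $L^{1+c}(\QQ)$ uniformly in $T$. By H\"older's inequality, every event $\mathcal E$ satisfies
\begin{equation}\label{eq:transfer}
\PP(\mathcal E)\lesssim\QQ(\mathcal E)^{c}.
\end{equation}
It thus suffices to prove \eqref{eq:main} with $\QQ$-probability $1-O(\delta)$ for $\delta\le\frac14$, and then replace $\delta$ by a fixed power of itself. We work under $\QQ$ unless stated otherwise.

Put $\Lambda=\log(1/\delta)$ and $\eta^2=\log(T/\delta)$. We take $T$ large and assume
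\begin{equation}\label{eq:range}
\eta^2\le c_0T^{1/3},
\end{equation}
where the small constant $c_0$ is chosen last. If \eqref{eq:range} fails, then \eqref{eq:main} is trivial for large $c_1$.

\section{Excitation without stability}

By Gaussian and Bernstein tail bounds, the following \emph{noise event} has probability $1-O(\delta)$. First, $|e_t|\lesssim\sqrt{\Lambda+\log t}$ for all $t$. Second, for $0\le i,j\le L+d_x$, the sums of $e_{t-i}e_{t-j}^\top$ and of $e_{t-i}u_{t-j}^\top$ over $L+d_x<t\le T$ are within $O(\sqrt{T\Lambda})$ of their means. We work on this event. In particular,
\[
S:=\sum_te_te_t^\top=TR^0+O(\sqrt{T\Lambda}),\qquad \|e\|\lesssim\sqrt T.
\]

Define the predictable vector and its Gram matrices
\[
\xi_t=(x_{t-L},\ u_{t-L},\dots,u_t,\ e_{t-L},\dots,e_{t-1}),\qquad W=\sum_{t=L+1}^T\xi_t\xi_t^\top,\qquad V=\E W .
\]
By controllability, for $t>L+d_x$ the vector $\xi_t$ takes every value as $(u,e)$ ranges over all sequences.

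For a complex row vector $v$, write $s_t=v\xi_t$. Let $v_x$ be the block of $v$ acting on the state, and let $x^\lambda_t$ be the component of $x_t$ in the generalized eigenspace of $\lambda$. Put $s_t^\lambda=v_xx^\lambda_{t-L}$. The next lemma uses two devices of Lai and Wei \cite{LW83,LW86}: transfer of excitation through the characteristic polynomial, and separation of modes.

\begin{lemma}[Separation of modes]\label{lem:modes}
Whether or not $A$ is regular, the following hold for all $v$.
\begin{itemize}
\item[(i)] $T|v|^2\lesssim vWv^*\asymp\|s\|^2$. Also $V\succeq cTI$.
\item[(ii)] $\|s-\sum_{|\lambda|\ge1}s^\lambda\|\lesssim\sqrt T|v|$, and $\|s^\lambda\|\lesssim\|s\|$ for $|\lambda|\ge1$.
\item[(iii)] If $|\lambda|>1$, then $s^\lambda=s'+s''$ with $\|s'\|\lesssim\sqrt T|v|$ and $|s''_t|\lesssim\varrho^{T-t}\|s\|$.
\item[(iv)] $|s_t|\lesssim t^{O(1)}\sqrt{\Lambda/T}\,\|s\|$ for all $t\le T$.
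\end{itemize}
\end{lemma}

\begin{proof}
(i) The signal $\det(I-qA)s$ is a linear combination of the lags $0,\dots,L+d_x$ of $(u,e)$. Its coefficients depend linearly on $v$. The dependence is injective, because $\xi_t$ takes every value. By Assumption~\ref{ass:input} and the noise event, the energy of this signal over $t>L+d_x$ is at least $cT|v|^2$. That energy is also $O(vWv^*)$. The first $L$ values of $s$ have energy $O(\Lambda|v|^2)$, so $\|s\|^2\asymp vWv^*$. Taking $\delta$ to be a small constant shows that $V\succeq cTI$.

(ii) The first signal is a stable filter of $(u,e)$, which gives its bound. Let $\chi_\lambda=(1-\lambda q)^{d_x}$, so that $\|\chi_\lambda s^\lambda\|\lesssim\sqrt T|v|$. Let $\psi$ be the product of the $\chi_\mu$ over the other eigenvalues with $|\mu|\ge1$. Choose polynomials with $g\chi_\lambda+h\psi=1$. Then
\[
s^\lambda=h\psi s+g\chi_\lambda s^\lambda-h\psi(s-s^\lambda).
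\]
The last two terms have norm $O(\sqrt T|v|)$, which is $O(\|s\|)$ by (i).

(iii) Solve the recursion $\chi_\lambda s^\lambda=n$ backward from time $T$. It is stable in that direction. The homogeneous part $s''$, fixed by the last $d_x$ values, satisfies $|s_t''|\lesssim\varrho^{T-t}\|s^\lambda\|$. The rest satisfies $|s'_t|\lesssim\sum_{j\ge t}\varrho^{j-t}|n_j|$, so $\|s'\|\lesssim\|n\|\lesssim\sqrt T|v|$.

(iv) We have $|u_t|+|e_t|\lesssim\sqrt{t\Lambda}$. So $s'_t$ and the non-explosive part of $s_t$ are $O(t^{O(1)}\sqrt\Lambda\,|v|)$. Now use (i) and $\varrho^{T-t}\lesssim t/\sqrt T$.
\end{proof}

\begin{lemma}[Comparison with the mean]\label{lem:gram}
If $A$ is regular, then for some $\kappa=\delta^{-O(1)}$, with probability $1-O(\delta)$,
\begin{equation}\label{eq:gram}
\kappa^{-1}V\preceq W\preceq\kappa V .
\end{equation}
\end{lemma}

\begin{proof}
The upper bound is Markov's inequality for $\tr(V^{-1}W)$. For the lower bound, Lemma~\ref{lem:modes} reduces us to showing that $\E\|s^\lambda\|^2\le\delta^{-O(1)}\|s\|^2$, simultaneously in $v$, for each $|\lambda|\ge1$.

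Let $Y$ be a Gaussian vector with any mean and total variance $\sigma^2>0$. Then $\E e^{-a\|Y\|^2}\le(1+2a\sigma^2)^{-1/2}$ for $a>0$, and hence
\begin{equation}\label{eq:small}
\Pr(\|Y\|\le\epsilon\sigma)\le2\epsilon .
\end{equation}

\emph{Case $|\lambda|=1$.} We use a block small-ball argument in the spirit of \cite{SMTJR}. The variance of $v_xx^\lambda_{l+1}$ is $H_l=\sum_{j<l}|p(j)|^2$, where $p$ is a vector polynomial of degree below $d_x$. The total variance $\sigma^2$ of $s^\lambda$ is at most $TH_T$.

Take $k=6d_x+2$ consecutive blocks of length $n=\lfloor(T-L)/k\rfloor$ after time $L$. Equivalence of norms on polynomials in $j/T$ gives $H_T\lesssim H_{\lfloor n/2\rfloor}$. Given the innovations that determine its first value, each block therefore has total variance $\sum_{l<n}H_l\gtrsim\sigma^2$. Applying \eqref{eq:small} block by block gives $\QQ(\|s^\lambda\|<\epsilon\sigma)\lesssim\epsilon^k$.

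Now fix $v$ with $\E\|s^\lambda\|^2=1$. We claim that $\QQ(\|s^\lambda\|<\delta)\lesssim\delta^{k/2}$. If $\sigma^2\ge\delta$, this follows from the previous bound. Otherwise the event forces $\|s^\lambda-\E s^\lambda\|\ge\frac12$, which has probability $O(\sigma^k)$ by Gaussian moment bounds.

Consider the unit sphere of the seminorm $(\E\|s^\lambda\|^2)^{1/2}$, modulo its kernel. By Markov's inequality for a trace, $\|s^\lambda\|^2\le d_x/\delta$ on the whole sphere with probability at least $1-\delta$. A net of mesh $\delta^{3/2}/(2\sqrt{d_x})$ has $O(\delta^{-3d_x})$ points. A union bound gives $\|s^\lambda\|\ge\delta/2$ on the sphere with probability $1-O(\delta)$. Lemma~\ref{lem:modes}(ii) finishes this case.

\emph{Case $|\lambda|>1$.} By regularity, $A$ acts on the generalized eigenspace as one Jordan block $A_\lambda$, of size $n$. Following \cite{And}, put $\gamma_t=A_\lambda^{-t}x^\lambda_t$. Then $\E|\gamma_t|^2\lesssim1$. With $t_0=T-L-n+1$, it follows that $\E\|s^\lambda\|^2\lesssim|v_xA_\lambda^{t_0}|^2$.

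Let $\omega$ be a left eigenvector for $\lambda$. Since $A-KC$ is stable, $\omega K\ne0$, so $\omega\gamma_{t_0}$ has variance at least $c$. With probability $1-O(\delta)$ we thus have $|\omega\gamma_{t_0}|\ge\delta$ and $|\gamma_{t_0}|\le1/\delta$. In a Jordan basis, the determinant of $[\gamma_{t_0},A_\lambda\gamma_{t_0},\dots,A_\lambda^{n-1}\gamma_{t_0}]$ is a fixed nonzero multiple of $(\omega\gamma_{t_0})^n$. The least singular value of this matrix is therefore at least $c\delta^{2n}$.

The last $n$ values of $s^\lambda$ are $v_xA_\lambda^{t_0+i}\gamma_{t_0}+O(\sqrt T|v|)$ for $0\le i<n$. Hence
\[
\delta^{2n}|v_xA_\lambda^{t_0}|\lesssim\|s^\lambda\|+\sqrt T|v|\lesssim\|s\|.\qedhere
\]
\end{proof}

We next use the self-normalized inequality of \cite[Thm.~1]{APS}, applied to the scalar components of $(R^0)^{-1/2}e$, in the following form. Let $X$ be a matrix whose rows at time $t$ depend only on $e_1,\dots,e_{t-1}$, and let $V_*\succ0$ be deterministic. With probability at least $1-\delta'$, for all $\gamma$,
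\begin{equation}\label{eq:aps}
\langle e,X\gamma\rangle^2\lesssim\bigl(\|X\gamma\|^2+\gamma^\top V_*\gamma\bigr)\log\frac{\det(I+V_*^{-1}X^\top X)}{\delta'} .
\end{equation}

Write $|Z|_V^2=\tr(ZVZ^\top)$, and define $|Z|_W$ in the same way. Let $\mathcal H$ be the space of $\R^{d_y}$-valued signals $g$ such that $g_t=Z\xi_t$ for all $t>L$, for some matrix $Z$.

\begin{lemma}[Correlation with the noise]\label{lem:corr}
Fix a deterministic block lower triangular operator $\Gc$, and numbers $a>0$ and $\delta'\in(0,\frac12)$. Outside an event of probability $\delta'$, if \eqref{eq:gram} holds then
\[
|\langle e,\Gc g\rangle|\lesssim(\|\Gc g\|+a\|g\|)\log^{1/2}\frac{\kappa(1+\|\Gc\|/a)}{\delta'}\qquad\text{for all }g\in\mathcal H .
\]
\end{lemma}

\begin{proof}
Parameterize $g$ by $\gamma=(Z,g_1,\dots,g_L)$. Apply \eqref{eq:aps} to $X\gamma=\Gc g$ with $\gamma^\top V_*\gamma=a^2\kappa^{-1}(|Z|_V^2+\sum_{t\le L}|g_t|^2)$. By \eqref{eq:gram}, this form lies between $a^2\kappa^{-2}\|g\|^2$ and $a^2\|g\|^2$.
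\end{proof}

Apply the lemma to each matrix unit times $q^k$, with $a=1$ and $\delta'=\delta/(k+1)^2$, and sum over $k\ge0$. With probability $1-O(\delta)$, simultaneously for all $g\in\mathcal H$, all $b>0$ and all filters $\Psi=\sum_k\Psi_kq^k$ with $|\Psi_k|\le b\varrho^k$,
\begin{equation}\label{eq:filter}
|\langle e,\Psi g\rangle|\lesssim b\sqrt\Lambda\,\|g\| .
\end{equation}
This bound contains no factor $\log T$, which is why the leading term of \eqref{eq:main} has none.

\section{Geometry of the candidate shapes}

Put $\hat y=y-e=Cx+Du$. Then $f_\theta=F\hat y-Gu-(M-F)e$, so $f_{\theta,t}=Z\xi_t$ for a unique matrix $Z=Z(\theta)$. Within each shape, $Z$ is affine in $\beta$. Its state block depends only on $F$.

\begin{lemma}\label{lem:algebra}
\begin{itemize}
\item[(i)] On the shape $\alpha^0$, we have $|Z|\asymp|\beta-\beta^0|$.
\item[(ii)] On a deficient shape, $|Z|\ge c$.
\item[(iii)] If $\alpha\ge\alpha^0$, the range of the affine map $\beta\mapsto Z$ is a linear space $\mathcal L_\alpha\supseteq\mathcal L_{\alpha^0}$. If $\alpha$ is redundant, then $\dim\mathcal L_\alpha\ge\dim\mathcal L_{\alpha^0}+d_u+d_y$.
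\end{itemize}
\end{lemma}

\begin{proof}
Row $i$ of $f_{\theta,t}$ is a linear function of $(x_{t-\alpha_i},u_{t-\alpha_i},\dots,u_t,e_{t-\alpha_i},\dots,e_{t-1})$, which is a surjective linear image of $\xi_t$. The coefficient of the state is
\begin{equation}\label{eq:row}
C_iA^{\alpha_i}+\sum_{(k,j)\in\mathcal J_i(\alpha)}a_{ijk}C_jA^k .
\end{equation}
The other coefficients are $-g_{ir}$ and $-n_{ir}$ plus affine functions of the $a_{ijk}$, so they are free.

For $\alpha=\alpha^0$, the rows in the sum are independent, and $Z(\theta^0)=0$. This gives (i). If $\alpha_i<\alpha^0_i$, then $C_iA^{\alpha_i}$ lies outside their span, which gives (ii).

If $\alpha\ge\alpha^0$, their span contains $C_iA^{\alpha_i}$ and all its predecessors. Row $i$ of $f_{\theta,t}$ then ranges over all combinations of $u_t$, of $\hat y_{j,t}$ for $j<i$, and of $\hat y_{t-r},u_{t-r},e_{t-r}$ for $1\le r\le\alpha_i$. These spaces increase with $\alpha_i$. Their dimension is $d_u+(d_u+d_y)\alpha_i$ plus the rank of the predecessors of $C_iA^{\alpha_i}$. This gives (iii).
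\end{proof}

Let $\dot Z$ be the derivative of $Z$ at $\theta^0$. Define the deterministic quantities $V_0$ and $D_T$ by
\[
\Delta^\top V_0\Delta=|\dot Z\Delta|_V^2+T|\Delta|^2,\qquad D_T=(\det V_0)^{-1/2}.
\]
For $\rho\ge2$, let $\mathcal B_\alpha(\rho)$ be the set of parameters of shape $\alpha$ with
\[
\nu\le\rho,\qquad |Z|_V\le\rho,\qquad |R-R^0|\le\rho/\sqrt T .
\]

\begin{lemma}[Volume bounds]\label{lem:volume}
We have $D_T\ge e^{-O(T)}$, and $\vol\mathcal B_\alpha(\rho)\le(T\rho)^{O(1)}D_T$ for every $\alpha\in\Ac$. If $\alpha$ is redundant, then
\[
\vol\mathcal B_\alpha(\rho)\le\rho^{O(1)}\,T^{-(d_u+d_y)/2}D_T .
\]
\end{lemma}

\begin{proof}
Let the subscript $+$ denote the explosive part in the real spectral splitting of the state. Since $\E|A_+^{-t}x_{+,t}|^2\lesssim1$, we have $|Z|_V\le T^{O(1)}(|Z_+A_+^T|+|Z|)$, where $A_+^T$ is the $T$th power. As $|A_+^{-T}|\lesssim1$, this implies
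\begin{equation}\label{eq:DT}
D_T\ge T^{-O(1)}|\det A_+|^{-d_yT}\ge e^{-O(T)} .
\end{equation}

\emph{The true shape.} By Lemma~\ref{lem:models}(iii), $Z(\theta^0+\Delta)-\dot Z\Delta$ has zero state block. On $\mathcal B_{\alpha^0}(\rho)$, this matrix and $\Delta$ both have size at most $\rho^{O(1)}$. Hence $\Delta^\top V_0\Delta\le(T\rho)^{O(1)}$ there, which gives the bound. The other shapes occur only in Model I.

\emph{Redundant shapes.} We have $V\succeq cTI$. By Lemma~\ref{lem:algebra}(iii) and a Schur complement, the determinant of the form $|\cdot|_V^2$ on $\mathcal L_\alpha$ is at least $cT^{d_u+d_y}$ times its determinant $\mathfrak d$ on $\mathcal L_{\alpha^0}$. The kernel of $\beta\mapsto Z$ contributes a factor $\rho^{O(1)}$ to the volume, and $R$ contributes $\rho^{O(1)}T^{-d_y(d_y+1)/4}$. The claim follows because $D_T\asymp\mathfrak d^{-1/2}T^{-d_y(d_y+1)/4}$.

\emph{Deficient shapes.} The volume is always at most $\rho^{O(1)}$. By \eqref{eq:DT}, this suffices if there is no explosive pole. Otherwise $\alpha$ is generic by Assumption~\ref{ass:shapes}.

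The contribution of $e_1,\dots,e_{d_x}$ to the variance of $Z\xi_T$ gives $|Z_xA^{T-L-1-j}K|\lesssim|Z|_V$ for $1\le j\le d_x$. The non-explosive part of each such matrix has size at most $T^{O(1)}|Z|$. The pair $(A_+,K_+)$ is controllable because $A-KC$ is stable. Therefore
\begin{equation}\label{eq:Zplus}
|Z_+A_+^T|\le T^{O(1)}|Z|_V .
\end{equation}
Let $\mathcal S$ be the span of the rows $C_{j,+}A_+^k$ with $k<\alpha_j$. By \eqref{eq:row} and genericity, row $i$ of $Z_+$ ranges over $(C_{i,+}A_+^{\alpha_i}+\mathcal S)A_+^{L-\alpha_i}$.

If $\mathcal S$ is the whole space, then $\beta\mapsto Z_+$ is onto. By \eqref{eq:Zplus}, the volume is at most $(T\rho)^{O(1)}|\det A_+|^{-d_yT}$, and \eqref{eq:DT} applies.

If $\mathcal S$ is proper, some $C_{i,+}A_+^{\alpha_i}$ lies outside it. Otherwise $\mathcal S$ would be invariant and contain every $C_{j,+}$, contradicting observability. Thus $|Z_+|\ge c$. By \eqref{eq:Zplus}, the set is empty unless $T^{O(1)}\rho\ge e^{cT}$. In that case the bound $\rho^{O(1)}$ suffices, since $D_T\ge e^{-O(T)}$.
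\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work on the noise event intersected with \eqref{eq:gram} and \eqref{eq:filter}. The posterior density is proportional to
\[
\varphi(\theta)=\pi(\theta)\exp\{\ell(\theta)-\ell_\circ(\theta^0)\}.
\]

\subsection{Local expansion}\label{app:local}

Let $\theta=\theta^0+\Delta$ have shape $\alpha^0$, with $|\Delta|\le\varepsilon$ for a small constant $\varepsilon$. We allow complex $\Delta$, extending all formulas holomorphically and keeping norms Hermitian. On this ball, the coefficients of $M^{-1}$ and of its derivatives in $\theta$ decay geometrically.

Let $X\Delta$ be the signal $(\dot Z\Delta)\xi$, and put $r^2=\|X\Delta\|^2+T|\Delta|^2$. The nonlinear part of $Z$ acts only on $(u,e)$. Therefore
\begin{equation}\label{eq:f}
\|f_\theta-X\Delta\|\lesssim\sqrt T|\Delta|^2\le|\Delta|r,\qquad \|f_\theta\|\lesssim r .
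\end{equation}
By \eqref{eq:plr},
\begin{equation}\label{eq:lcirc}
\ell_\circ(\theta)=-\tfrac T2\log\det R-\tfrac12\tr(R^{-1}S)-\langle e,(MR)^{-1}f_\theta\rangle-\tfrac12\langle M^{-1}f_\theta,(MR)^{-1}f_\theta\rangle .
\end{equation}
Let $Y=(R^0)^{-1}\dot R\Delta$, where $\dot R$ is the derivative of $R$ at $\theta^0$. Define $\zeta$ and $J$, for real $\Delta$, by
\begin{align*}
\zeta^\top\Delta&=-\langle e,(M^0R^0)^{-1}X\Delta\rangle+\tfrac12\tr\bigl[Y((R^0)^{-1}S-TI)\bigr],\\
\Delta^\top J\Delta&=\|(R^0)^{-1/2}(M^0)^{-1}X\Delta\|^2+\tfrac T2\tr Y^2 .
\end{align*}
The derivative of $(\beta,R)$ is injective by Lemma~\ref{lem:models}(iii). Lemmas \ref{lem:modes}(i) and \ref{lem:algebra}(i) then give $|J^{1/2}\Delta|\asymp r$. Together with \eqref{eq:gram} and \eqref{eq:filter}, this yields
\begin{equation}\label{eq:J}
cTI\preceq J\preceq O(\kappa)V_0,\qquad |J^{-1/2}\zeta|\lesssim\sqrt\Lambda .
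\end{equation}

Replace the first two terms of \eqref{eq:lcirc} by their value at $\theta^0$ plus their contributions to $\zeta^\top\Delta-\frac12\Delta^\top J\Delta$. By Taylor's theorem, the error is $O(T|\Delta|^3+\sqrt{T\Lambda}\,|\Delta|^2)$. In the last two terms, replace $(M,R,f_\theta)$ by $(M^0,R^0,X\Delta)$. In the third term the error is $O(\sqrt\Lambda\,|\Delta|r)$, by \eqref{eq:f} and by \eqref{eq:filter} applied to real and imaginary parts. In the fourth it is $O(|\Delta|r^2)$.

It remains to treat the initial state. Put $U=M^{-1}\iota$, $H=U^\top R^{-1}U$ and $b=U^\top R^{-1}(e+M^{-1}f_\theta)$. The Woodbury identity gives
\begin{equation}\label{eq:woodbury}
\ell-\ell_\circ=-\tfrac12\log\det(I+E_\theta H)+\tfrac12b^\top(I+E_\theta H)^{-1}E_\theta b .
\end{equation}
The rows of $U$ and their derivatives decay geometrically in $t$. The matrix $(I+E_\theta H)^{-1}=I-E_\theta\iota^\top\Omega_\theta^{-1}\iota$ is bounded at $\theta^0$ by Lemma~\ref{lem:models}(ii). It is therefore bounded and Lipschitz on the ball. The noise event and Lemma~\ref{lem:modes}(iv) give
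\[
|b(\theta^0)|\lesssim\sqrt\Lambda,\qquad |b(\theta)-b(\theta^0)|\lesssim r\sqrt{\Lambda/T}.
\]
Collecting the errors and using $|\Delta|\le r/\sqrt T$, we obtain $\ell(\theta^0)-\ell_\circ(\theta^0)=O(\Lambda)$ and
\begin{equation}\label{eq:expansion}
\ell(\theta)-\ell(\theta^0)=\zeta^\top\Delta-\tfrac12\Delta^\top J\Delta+\mathcal R,\qquad
|\mathcal R|\lesssim|\Delta|r^2+\frac{\Lambda r}{\sqrt T}+\frac{\Lambda r^2}{T}.
\end{equation}

\subsection{Gaussian approximation near the true parameter}\label{app:gauss}

Put $h=J^{1/2}\Delta$, $h_*=J^{-1/2}\zeta$ and $\tau=\Lambda^{3/2}/\sqrt T\le c_0^{3/2}$. Let $\mathcal R'=\mathcal R+\log(\pi(\theta)/\pi(\theta^0))$. If $\varepsilon$ is small enough, \eqref{eq:range} and \eqref{eq:expansion} give two bounds on the real ball:
\begin{equation}\label{eq:two}
|\mathcal R'|\lesssim\frac{|h|^3+\Lambda^{3/2}}{\sqrt T},\qquad |\mathcal R'|\le\frac{|h|^2}8+O(1).
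\end{equation}
The set $|h|\le T^{1/6}$ lies in the ball, and the first bound is $O(1)$ there. Outside that set we have $|h|\ge8|h_*|$, so the second bound gives $e^{-|h-h_*|^2/2+\mathcal R'}\lesssim e^{-|h|^2/4}$. Hence
\[
\int e^{-|h-h_*|^2/2}\,\bigl|e^{\mathcal R'}\mathbf 1_{\{|\Delta|\le\varepsilon\}}-1\bigr|\,dh\lesssim\tau .
\]
The posterior conditioned on the ball is therefore within $O(\tau)$ of $\Nc(\theta^0+J^{-1}\zeta,J^{-1})$ in total variation. Using \eqref{eq:J}, we also obtain
\begin{equation}\label{eq:mass}
\varphi(\theta^0)\ge e^{-O(\Lambda)},\qquad \int_{|\Delta|\le\varepsilon}\varphi\ge e^{-O(\Lambda)}D_T .
\end{equation}

Let $\tilde\theta$ maximize $\varphi$ on the ball, with coordinate $\tilde h$. Comparison with $h=0$ in \eqref{eq:two} gives $|\tilde h|\lesssim\sqrt\Lambda$. The function $\mathcal R$ is holomorphic, and it is $O(\tau)$ on complex balls $|h|\lesssim\sqrt\Lambda$. By Cauchy's estimates, its gradient and Hessian in $h$ are $O(\tau)$ there too. The prior term is $O(T^{-1/2})$-Lipschitz in $h$. Thus
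\[
\tfrac12|\tilde h-h_*|^2\le\mathcal R'(\tilde h)-\mathcal R'(h_*)\lesssim\tau|\tilde h-h_*|,
\]
and
\begin{equation}\label{eq:hess}
-J^{-1/2}\nabla^2\ell(\theta)J^{-1/2}=I+O(\tau)\qquad\text{whenever }|h|\lesssim\sqrt\Lambda .
\end{equation}
So the Laplace approximation at $\tilde\theta$ is also within $O(\tau)$ of $\Nc(\theta^0+J^{-1}\zeta,J^{-1})$.

\subsection{The rest of the parameter space}

\paragraph{Very large parameters.}
We have $(\det R)^{-1}\le\nu^{O(1)}/(1+|R|)$ and $\ell_\circ(\theta^0)=O(T)$. Drop the quadratic term of $\ell$, and use Lemma~\ref{lem:models}(i) and Assumption~\ref{ass:prior}. This gives
\[
\varphi\le\nu^{O(T)}(1+|R|)^{-T/2}e^{-c\nu}\le T^{O(T)}(1+|R|)^{-T/2}e^{-c\nu/2}.
\]
For a large constant $k_1$, both the supremum and the integral of $\varphi$ over $\{\nu+|R|>T^{k_1}\}$ are at most $T^{-T}$. This is negligible compared with \eqref{eq:mass}.

\paragraph{A uniform likelihood bound.}
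Now let $\nu+|R|\le T^{k_1}$. Write $M^{-1}=\operatorname{adj}M/\det M$. The polynomial $\det M$ is a product of a bounded number of factors $1-\mu q$ with $|\mu|<1$, so $\|M^{-1}\|\le T^{O(1)}$. Hence $\Gc=(MR)^{-1}$ satisfies $\|\Gc^{\pm1}\|\le T^{O(1)}$. By the resolvent identity, $\Gc$ is $T^{O(1)}$-Lipschitz in $(\beta,R)$ on this region.

There is therefore a net of $T^{O(1)}$ such operators $\Gc'$ with the following property: each $\Gc$ has a net point with $\|(\Gc-\Gc')g\|\le\|\Gc g\|/T$ for all $g$. Apply Lemma~\ref{lem:corr} on the net with $a=1/\|\Gc'^{-1}\|$, and use $\|e\|\lesssim\sqrt T$ to pass to $\Gc$. With probability $1-O(\delta)$,
\[
|\langle e,(MR)^{-1}g\rangle|\lesssim\eta\,\|(MR)^{-1}g\|\le\eta\,(\tr R^{-1})^{1/2}\|R^{-1/2}M^{-1}g\|
\]
for all parameters in the region and all $g\in\mathcal H$. Put $\tilde R=(S-c_2\eta^2I)/T$ for a suitable constant $c_2$. Young's inequality then gives
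\begin{equation}\label{eq:rss}
\|R^{-1/2}(e+M^{-1}g)\|^2\ge T\tr(R^{-1}\tilde R)+\tfrac12\|R^{-1/2}M^{-1}g\|^2 .
\end{equation}

For $v=Fy-Gu$, we have $v^\top\Omega_\theta^{-1}v=\sup_\gamma(2\gamma^\top v-\gamma^\top\Omega_\theta\gamma)$. Restricting the supremum to $\iota^\top\gamma=0$ shows that
\[
v^\top\Omega_\theta^{-1}v\ge\min_s\|R^{-1/2}(e+M^{-1}(f_\theta-\iota s))\|^2 .
\]
Each signal $g=f_\theta-\iota s$ lies in $\mathcal H$ and satisfies $\|g\|\ge|Z|_W$. Also $\|M\|\lesssim\nu$.

Put $\mathcal D(R)=\tr(R^{-1}\tilde R)-\log\det(R^{-1}\tilde R)-d_y\ge0$. Since $|\tilde R-R^0|\lesssim\eta/\sqrt T$, we have $T\mathcal D(R^0)\lesssim\eta^2$. Combining \eqref{eq:rss}, Lemma~\ref{lem:models}(i) and the prior bound, we obtain
\begin{equation}\label{eq:global}
\varphi(\theta)\le\exp\{O(\eta^2)-c\,\Phi(\theta)\},\qquad \Phi=\nu+T\mathcal D(R)+\frac{|Z|_W^2}{\nu^2|R|}.
\end{equation}

\paragraph{Parameters that fit poorly.}
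On the region, $\Phi\ge|Z|_V^2/(\kappa T^{3k_1})$. Summing Lemma~\ref{lem:volume} over shells of $|Z|_V$ gives
\[
\int e^{-c\Phi/2}\le(T\kappa)^{O(1)}D_T=e^{O(\eta^2)}D_T .
\]
Choose a large constant $k_2$. By \eqref{eq:mass} and \eqref{eq:global}, we have $\varphi<\varphi(\theta^0)$ on $\{\Phi>k_2\eta^2\}$, and this set has posterior mass at most $1/T$.

\paragraph{Parameters that fit well.}
If $\Phi\le k_2\eta^2$, then
\[
\nu\lesssim\eta^2,\qquad |R-R^0|\lesssim\eta/\sqrt T,\qquad |Z|_W\lesssim\eta^3 .
\]
In particular $|Z|\lesssim\eta^3/\sqrt T\le c_0^{3/2}$. Take $c_0$ small. Lemma~\ref{lem:algebra}(ii) then excludes the deficient shapes. On the true shape, Lemmas \ref{lem:algebra}(i) and \ref{lem:models}(iii) place $\theta$ in the ball $|\Delta|\le\varepsilon$.

On a redundant shape, $\theta$ lies in the deterministic set $\mathcal B_\alpha(\rho)$ with $\rho\asymp\sqrt\kappa\,\eta^3$. Since $\E\varphi(\theta)=\pi(\theta)\lesssim1$, Markov's inequality and Lemma~\ref{lem:volume} give, with probability at least $1-\delta$,
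\[
\int_{\mathcal B_\alpha(\rho)}\varphi\le(\delta^{-1}\log T)^{O(1)}\,T^{-(d_u+d_y)/2}D_T .
\]

\paragraph{Conclusion.}
Divide by \eqref{eq:mass}. The posterior mass outside the ball is $O(1/T)$, plus the second term of \eqref{eq:main} if there are redundant shapes. If that mass is at least $\frac12$, then \eqref{eq:main} holds after enlarging $c_1$. Otherwise $\hat\alpha=\alpha^0$, and every maximizer $\hat\theta$ lies in the ball. Section~\ref{app:gauss} then gives \eqref{eq:main}.

The bound on the expectation follows by integrating over $\delta$. The last assertions follow from \eqref{eq:J}, \eqref{eq:hess} and $|\tilde h|\lesssim\sqrt\Lambda$. \qed

\section{Proofs of the remaining results of Section~\ref{sec:bvm}}

\subsection{Proof of Corollary~\ref{cor:stable}}

Here we work under $\PP$. For stable $A$, we have $J\asymp TI$ on the noise event. So \eqref{eq:hess} gives $\hat J=-\nabla^2\ell(\theta^0)+O_\PP(\sqrt T)$.

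By Lemma~\ref{lem:models}(ii), each entry of $\nabla^2\ell(\theta^0)$ is a constant plus a quadratic form in $(y,u)$ of bounded operator norm. The Gaussian vector $y$ has bounded covariance and a mean of norm $O(\sqrt T)$. Each entry therefore has variance $O(T)$. Since $\E\nabla^2\ell(\theta^0)=-I_T$, we get $\hat J=I_T+O_\PP(\sqrt T)$, and $I_T\succeq cTI$ for large $T$. The two Gaussian laws are thus within $O_\PP(T^{-1/2})$ of each other, and both claims follow. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Use Appendix~\ref{app:main} with $\delta=1/\log T$. Only nondegenerate Gaussians on the shape $\alpha^0$ need attention. Let $p$ be the posterior density on this shape in the coordinate $h$. By \eqref{eq:two}, $p\asymp1$ on any fixed ball around $h_*$.

Let $a$ be the displacement in $h$ that keeps $\beta$ fixed and adds $R^0/\sqrt T$ to $R$. Then $|a|^2=d_y/2$. We compute the third forward difference of $\log p$ with step $a$, uniformly over $|h-h_*|\le1$.

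For fixed $\beta$, we have $\ell_\circ=-\frac T2\log\det R-\frac12\tr(R^{-1}S_\beta)$, where $S_\beta$ is the Gram matrix of the residual \eqref{eq:plr}. On the set considered, $S_\beta/T\to R^0$ and $R\to R^0$. The third derivative of $-\frac12(\log x+1/x)$ at $x=1$ is $2$. So $\ell_\circ$ contributes $(2d_y+o(1))/\sqrt T$.

The correction \eqref{eq:woodbury} is holomorphic in $R$ and is $O(\Lambda)$ on a fixed neighborhood of $R^0$, so it contributes $O(\Lambda T^{-3/2})$. The prior contributes $o(T^{-1/2})$, because $\nabla\log\pi$ is continuous.

Every Gaussian density $n$ has a logarithm with vanishing third differences. Hence, for each $h$ with $|h-h_*|\le1$, one of the four points $h+ja$, $0\le j\le3$, satisfies $|\log(p/n)|\ge c/\sqrt T$. At that point $|p-n|\ge c/\sqrt T$. Integrating over $h$ gives $\int|p-n|\ge c/\sqrt T$. \qed

\subsection{Proof of Proposition~\ref{prop:failure}}

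By \eqref{eq:transfer}, we may work under $\QQ$. Take $\delta=1/T$. The derivation of \eqref{eq:expansion} used regularity only through \eqref{eq:filter}. Replacing that bound by the Cauchy--Schwarz inequality adds $O(\sqrt T|\Delta|r)$ to the remainder. For $|\Delta|\le\varepsilon$, we therefore have
\begin{equation}\label{eq:crude}
\bigl|\ell(\theta)-\ell(\theta^0)-\zeta^\top\Delta+\tfrac12\Delta^\top J\Delta\bigr|\le\tfrac14\Delta^\top J\Delta+O(T|\Delta|^2+1).
\end{equation}

\emph{Mass near the true parameter.} Split each row of $X\Delta$ as in Lemma~\ref{lem:modes}(ii) and (iii). The parts of norm $O(\sqrt T|\Delta|)$ contribute $O(T|\Delta|)$ to $\zeta^\top\Delta$. The parts bounded by $O(\varrho^{T-t}r)$ contribute $O(r\max_t|e_t|)$. The unit-modulus parts form a predictable design of norm $T^{O(1)}$. By \eqref{eq:aps} with $V_*=I$, they contribute $O(r\sqrt{\log T})$. The trace term in $\zeta$ obeys the same bound. So, with probability tending to one,
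\begin{equation}\label{eq:score}
|\zeta^\top\Delta|\lesssim T|\Delta|+r\sqrt{\log T}\qquad\text{for all }\Delta .
\end{equation}
For fixed $\varepsilon_1\le\varepsilon$ and large $T$, it follows that
\begin{equation}\label{eq:near}
\int_{|\Delta|\le\varepsilon_1}\varphi\le\varphi(\theta^0)\,e^{O(\varepsilon_1T)}(\det J)^{-1/2}.
\end{equation}

\emph{A region of larger mass.} Some explosive $\lambda$ has two independent left eigenvectors. Choose a random unit left eigenvector $\omega$ for $\lambda$ with $\omega x_{T+1}=0$. As in \cite{PM}, the signal $\omega x_t$ then depends on future noise:
\[
\omega x_t=-\sum_{j=t}^T\lambda^{t-1-j}\,\omega(Bu_j+Ke_j).
\]
For a unit vector $\gamma\in\mathbb C^{d_y}$, the signal $f^*_t=\operatorname{Re}(\gamma\,\omega x_t)$ has norm $O(\sqrt T)$.

Since $\alpha^0$ is generic, the state coefficient \eqref{eq:row} is unrestricted in every row. Hence $f^*=X\Delta^*$ for some bounded $\Delta^*$ that leaves $R$ fixed. The law of large numbers gives
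\[
\zeta^\top\Delta^*=T\operatorname{Re}\bigl(\lambda^{-1}\omega K\,M^0(\lambda^{-1})^{-1}\gamma\bigr)+o_\QQ(T).
\]
This holds uniformly in $(\omega,\gamma)$, because the sum over future noise is bilinear in them. As $A-KC$ is stable, $|\omega K|\ge c$. We can thus choose $\gamma$ so that $\zeta^\top\Delta^*\ge cT$.

Consider the set $\{\sigma\Delta^*+\Delta':|J^{1/2}\Delta'|\le1\}$ for a small constant $\sigma>0$. By \eqref{eq:crude} and \eqref{eq:score}, on this set
\[
\ell(\theta)-\ell(\theta^0)\ge c\sigma T-O(\sigma^2T+\sqrt T)\ge c\sigma T/2 .
\]
The integral of $\varphi$ over the set is therefore at least $c\,\varphi(\theta^0)e^{c\sigma T/2}(\det J)^{-1/2}$. Comparing with \eqref{eq:near} for $\varepsilon_1$ small relative to $\sigma$ proves the claim. \qed

\end{document}
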